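# The worst-case number of nearest-extremum line searches in smooth nonconvex optimization (saturation at order three)

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to constant factors, the worst-case number of line searches needed to reach a point with gradient norm at most $\varepsilon$ when no search may pass the nearest extremum. The function has $n\ge2$ variables and a bounded initial gap, and the directions may be chosen with full knowledge of it. If the derivative of order $p\le3$ is Lipschitz, the number is of order $\varepsilon^{-(p+1)/p}$. It is attained by an algorithm which uses $p$ derivatives, the Lipschitz constant and one search per iteration. Further smoothness does not help: the order remains $\varepsilon^{-4/3}$ for analytic functions of two variables with all derivatives bounded, although tensor methods of order four and higher are faster. We also find the sharp trade-off between the number of searches and the total height which they are allowed to climb.

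**MSC:** 65K05, 90C26, 90C60

**Keywords:** line search • nearest extremum • descent polygon • worst-case complexity • tensor method

## 1. Introduction

This paper studies how many univariate searches for the nearest extremum are needed to minimize a function of several variables. The rule of stopping at the first stationary point on a ray goes back to Curry [9]. Tseng [19] showed how to locate this point superlinearly without passing it, and Śmietański [18] extended the algorithm to semismooth functions. Their main motivation was that multidimensional methods are built from such searches. It remains to ask how efficient the resulting method can be if every search is exact and every direction is the best possible one.

Without a restriction on the steps, the complexity of finding a point with $\|\nabla f(x)\|\le\varepsilon$ is well understood. If the $p$-th derivative is Lipschitz, the tensor method of Birgin et al. [3] needs $O(\varepsilon^{-(p+1)/p})$ iterations; the case $p=2$ is due to Nesterov and Polyak [14]. Carmon et al. [5] proved that this number of evaluations is necessary in high dimension. Thus the exponent tends to $1$ as the smoothness grows. Gradient methods cannot follow it, because they lack information (see Carmon et al. [6] and Zhou [20]). Royer and Wright [16] obtained the exponent $3/2$ with a backtracking line search. The exponent $4/3$ is reached in [3] and, with a factor $n\log(1/\varepsilon)$, by Hinder [11], but their steps may jump over a local maximum.

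The closest earlier result is due to Jarre [12]. He showed that piecewise linear descent paths for Nesterov's Chebyshev–Rosenbrock function need exponentially many segments in the dimension. We take from him the idea of counting the segments of an arbitrary descent path. The gradient in that example is itself exponentially small, so it is consistent with the bounds above (see Cartis, Gould and Toint [8]). For one particular direction, steepest descent, a planar example requiring almost $\varepsilon^{-2}$ exact searches was given in [7].

In this paper we allow all directions. Let $n\ge2$ and $f(x_0)-\inf f\le\Delta$, and let the $p$-th derivative of $f$ be $L$-Lipschitz. Suppose that $f$ may rise along the search segments by a total of at most $A$. The case $A=0$ means that no search passes the nearest extremum. We prove the following (Theorem 4.2).

* For $p=1,2,3$, the worst-case number of searches is, up to absolute multiplicative and additive constants,
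$$\Lambda_p=\Delta\,L^{1/p}\,\varepsilon^{-(p+1)/p}\,(1+A/\Delta)^{-1/p}.\tag{1}$$
* For $p\ge4$, there is no finite bound in terms of $\Delta,L,\varepsilon,A$.
* If Lipschitz constants are prescribed for all derivatives up to any order $p\ge3$, then for fixed $\Delta$ and $A$ the number is of order $\varepsilon^{-4/3}$.

So nearest-extremum searches achieve the full rate of third-order methods, and nothing more. The obstruction is geometric: it appears for an explicit function of two variables which the method knows in advance. It follows that tensor methods of order four and higher must climb an unbounded total height to achieve their rate. It also follows that convex, sufficiently regularized Taylor models of any order cannot improve on $\varepsilon^{-4/3}$.

For $A=0$ the upper bound comes from an algorithm which knows $L$ and cuts its last search short. As in [3], we count iterations and evaluations of derivatives, not the arithmetic spent on the Taylor model. The improvement for $A>0$ is an existence statement.

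## 2. Preliminaries

We use the Euclidean norm on $\mathbb R^n$ and the induced norms of the derivatives $D^jf$. The closed ball is denoted by $B(x,r)$. A point $x$ is *$\varepsilon$-stationary* if $\|\nabla f(x)\|\le\varepsilon$.

**Definition 2.1.**
A *polygon* with $N$ segments and vertices $x_0,\dots,x_N$ is the map $\Gamma:[0,N]\to\mathbb R^n$ which is affine on each $[k,k+1]$ and satisfies $\Gamma(k)=x_k$. For a locally Lipschitz function $f$, its *variation* and *ascent* are
$$\operatorname{Var}\Gamma=\int_0^N|(f\circ\Gamma)'|\,dt,\qquad \operatorname{Asc}\Gamma=\int_0^N\max\{(f\circ\Gamma)',0\}\,dt .$$
If $\operatorname{Asc}\Gamma=0$, we call $\Gamma$ a *descent polygon*.

Clearly,
$$\operatorname{Var}\Gamma=2\operatorname{Asc}\Gamma+f(x_0)-f(x_N).\tag{2}$$

**Definition 2.2.**
The *nearest-extremum step* from $x$ in the direction $d$ is
$$t^*(x,d)=\sup\{t\ge0:\ \tau\mapsto f(x+\tau d)\text{ is nonincreasing on }[0,t]\}.$$

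For smooth $f$, finding $t^*$ is problem (P) of [18] for the function $\tau\mapsto-\langle\nabla f(x+\tau d),d\rangle$. Iterates $x_{k+1}=x_k+t_kd_k$ with $t_k\ge0$ form a descent polygon exactly when $t_k\le t^*(x_k,d_k)$ for all $k$. This includes Curry's rule and every inexact search which approaches the nearest extremum from the side of $x_k$.

**Definition 2.3.**
Let $N(f,x_0,\varepsilon,A)$ be the least number of segments of a polygon with ascent at most $A$ which joins $x_0$ to an $\varepsilon$-stationary point. For fixed $n$, let $N_p(\Delta,L,\varepsilon,A)$ be its supremum over all $f\in C^p(\mathbb R^n)$ and $x_0$ such that $D^pf$ is $L$-Lipschitz and $f(x_0)-\inf f\le\Delta$.

Throughout, $\Delta,L,\varepsilon>0$ and $0\le A<\infty$, and we write $\sigma=1+A/\Delta$.

**Remark 2.1.**
A lower bound on $N(f,x_0,\varepsilon,A)$ holds for every rule of choosing directions, deterministic or random. An example in $\mathbb R^2$ extends to $\mathbb R^n$ by ignoring the other variables, because the projection of a polygon is a polygon. For $n=1$ and $f$ bounded below, one segment always suffices.

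Let $T_x(z)$ be the Taylor polynomial of order $p$ of $z\mapsto f(x+z)$. If $D^pf$ is $L$-Lipschitz, Taylor's theorem gives
$$\|D^jf(x+z)-D^jT_x(z)\|\le\frac{L\|z\|^{p+1-j}}{(p+1-j)!},\qquad j=0,\dots,p.\tag{3}$$

## 3. The curved valleys

First, we prove the lower bounds. We write points of the plane as $(\xi,\eta)$ and call $\xi$ the abscissa.

**Definition 3.1.**
A *valley* is a function
$$f(\xi,\eta)=W(\eta-h(\xi))+\psi(\xi),$$
where $W$ is even and convex, $W(0)=0$, $h\in C^2(\mathbb R)$ and $\psi\in C^1(\mathbb R)$.

A descent polygon need not stay near the floor $\eta=h(\xi)$. It can move gradually onto a wall and then take a long step. Therefore we do not estimate the lengths of single steps. We estimate the variation which each straight piece uses up.

**Lemma 3.1.**
*Let $f$ be a valley and let $\Gamma$ be a polygon with $N$ segments. Let $J$ be an interval lying between the abscissas of its first and last vertices. Suppose that $J$ contains $M$ closed intervals of length $\rho>0$, with disjoint interiors, on which $|h''|\ge\kappa>0$. Then*
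$$\operatorname{Var}\Gamma+\int_J|\psi'|\ \ge\ (M-N)\,W\!\left(\frac{\kappa\rho^2}{16}\right).$$

**Proof.** We may assume that $\Gamma$ crosses $J$ from left to right. Denote the intervals by $I_j=[a_j,b_j]$. Let $s_j<t_j$ be the first times at which the abscissa of $\Gamma$ equals $a_j$ and $b_j$. The time intervals $(s_j,t_j)$ are disjoint, so at least $M-N$ of them contain no integer. On each of these, $\Gamma$ is the graph of an affine function $\ell$ over $I_j$.

Fix such a $j$ and put $u=\ell-h$. For some $\zeta\in I_j$,
$$u(a_j)-2u\!\left(\frac{a_j+b_j}{2}\right)+u(b_j)=-\frac{\rho^2}{4}h''(\zeta).$$
Hence $\max u-\min u\ge\kappa\rho^2/8$ on $I_j$. Whether or not $u$ changes sign, it follows that $\max|u|-\min|u|\ge\kappa\rho^2/16$.

The function $W$ is nondecreasing on $[0,\infty)$, and convexity gives $W(s+t)-W(s)\ge W(t)$ for $s,t\ge0$. So $W\circ u$ varies by at least $W(\kappa\rho^2/16)$ on $I_j$. The variation of $f$ on this piece of $\Gamma$ is therefore at least $W(\kappa\rho^2/16)-\int_{I_j}|\psi'|$. Summing over these pieces proves the lemma. □

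For $h(\xi)=\xi^2$ and an interval $J$ of length $X>0$, we take $\kappa=2$, $M=2N$ and $\rho=X/(2N)$. This gives
$$\operatorname{Var}\Gamma+\int_J|\psi'|\ \ge\ N\,W\!\left(\frac{X^2}{32N^2}\right).\tag{4}$$

**Example 3.1.**
Consider the function of Rosenbrock [15] with a parameter $P>0$,
$$f_P(\xi,\eta)=P(\eta-\xi^2)^2+(1-\xi)^2 .$$
We start at the origin, where the gap is $1$. Since $\partial_\xi f_P+2\xi\,\partial_\eta f_P=-2(1-\xi)$, we have $2|1-\xi|\le\sqrt{1+4\xi^2}\,\|\nabla f_P\|$. So every $\frac12$-stationary point has $\xi>\frac12$. From (2) and (4) with $J=[0,\frac12]$ we get $2+2A\ge 2^{-14}PN^{-3}$, that is,
$$N(f_P,0,\tfrac12,A)\ge\frac1{32}\left(\frac{P}{1+A}\right)^{1/3}.\tag{5}$$

To keep all derivatives bounded, we now replace the parabola by a sine curve.

**Proposition 3.1.**
*Let $\psi$ be smooth and decreasing, with $\psi(0)=0$ and $|\psi|\le\Delta$, and let*
$$f(\xi,\eta)=\sqrt{1+(\eta-\sin\xi)^2}-1+\psi(\xi).\tag{6}$$
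*Suppose that $Z\ge1$ is an integer and $|\psi'|>\sqrt2\,\varepsilon$ on $[-\pi Z,\pi Z]$. Then $f(0)-\inf f\le\Delta$ and*
$$N(f,0,\varepsilon,A)\ge\frac{Z^{4/3}}{16\,(2\Delta+2A)^{1/3}}-\frac Z2 .$$

**Proof.** We have $f(0)=0$ and $f\ge-\Delta$. The identity $\psi'=\partial_\xi f+\cos\xi\,\partial_\eta f$ gives $|\psi'|\le\sqrt2\,\|\nabla f\|$. Hence a polygon from $0$ to an $\varepsilon$-stationary point crosses $J=[0,\pi Z]$ or $J=[-\pi Z,0]$. Suppose it has $N$ segments and ascent at most $A$. By (2),
$$\operatorname{Var}\Gamma+\int_J|\psi'|\le2\Delta+2A .$$

The interval $J$ contains $Z$ disjoint intervals of length $2$ on which $|\sin\xi|\ge\frac12$. Divide each of them into $k=\lceil 2N/Z\rceil$ equal parts. We apply Lemma 3.1 with $\kappa=\frac12$, $\rho=2/k$ and $M=Zk\ge2N$. Since $W(u)=\sqrt{1+u^2}-1\ge u^2/3$ for $|u|\le1$,
$$2\Delta+2A\ge\frac{Zk}{2}\,W\!\left(\frac1{8k^2}\right)\ge\frac{Z}{384\,k^3}\ge\frac{Z}{(8k)^3}.$$
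It remains to use $k<1+2N/Z$. □

**Theorem 3.1.**
*There are absolute constants $C_1,C_2,\dots$ for which the following statements hold.*

*(i) Let $\Delta\ge64\varepsilon$ and $\sigma\varepsilon\le2^{-21}$. The function (6) with $\psi(\xi)=-\Delta\tanh(4\varepsilon\xi/\Delta)$ is real analytic, has $f(0)-\inf f=\Delta$, and satisfies $\|D^jf\|\le C_j$ on $\mathbb R^2$ for all $j\ge1$. Moreover,*
$$N(f,0,\varepsilon,A)\ge2^{-11}\,\Delta\,\sigma^{-1/3}\,\varepsilon^{-4/3}.$$

*(ii) There is a single real analytic function $f$, bounded below and with $\|D^jf\|\le C_j$ for all $j\ge1$, such that for every $A$ there is $c>0$ with*
$$N(f,0,\varepsilon,A)\ge c\,\varepsilon^{-4/3}\log^{-8/3}(1/\varepsilon)\quad\text{for all sufficiently small }\varepsilon .$$

**Proof.** (i) All derivatives of positive order of $W(u)=\sqrt{1+u^2}-1$ and of $\eta-\sin\xi$ are bounded. Also
$$\psi^{(j)}(\xi)=-4\varepsilon\,(4\varepsilon/\Delta)^{j-1}\tanh^{(j)}(4\varepsilon\xi/\Delta),$$
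where $4\varepsilon\le1$ and $4\varepsilon/\Delta\le1$. The chain rule gives the constants $C_j$.

Put $Z=\lfloor\Delta/(4\pi\varepsilon)\rfloor$. Since $\Delta\ge64\varepsilon$, we have $\Delta/(16\varepsilon)\le Z\le\Delta/(12\varepsilon)$. On $[-\pi Z,\pi Z]$ we have $|\psi'|\ge4\varepsilon/\cosh^21>\sqrt2\,\varepsilon$. Proposition 3.1 yields
$$N(f,0,\varepsilon,A)\ge\frac\Delta\varepsilon\left(2^{-10}(\sigma\varepsilon)^{-1/3}-\frac1{24}\right).$$
The assertion follows because $2^{-11}(\sigma\varepsilon)^{-1/3}\ge1/16$.

(ii) Take (6) with
$$\psi(\xi)=-\int_0^\xi\frac{dt}{\sqrt{e+t^2}\,\log^2(e+t^2)} .$$
This function and all its derivatives are bounded, and we enlarge the constants $C_j$ if necessary. For a small constant $c'>0$ and all small $\varepsilon$, Proposition 3.1 applies with $Z=\lfloor c'\varepsilon^{-1}\log^{-2}(1/\varepsilon)\rfloor$. The term $Z/2$ is negligible as $\varepsilon\to0$. □

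The theorem also restricts methods which contain no explicit line search.

**Corollary 3.1.**
*Fix $\Delta$ and $p\ge4$. Let $f$ be the function in Theorem 3.1(i), with $\varepsilon$ small, and put $x_0=0$ and $L=C_{p+1}$.*

*(i) Suppose that a method reaches an $\varepsilon$-stationary point in $O(\varepsilon^{-(p+1)/p})$ steps, as the method of [3] does. Then the polygon through its iterates has ascent at least $c\,\varepsilon^{-(p-3)/p}$, where $c>0$ does not depend on $\varepsilon$.*

*(ii) Suppose that every step $z_k=x_{k+1}-x_k$ minimizes a convex model $m_k(z)=T_{x_k}(z)+\omega_k(\|z\|)$, where $\omega_k\in C^1[0,\infty)$ and $\omega_k'(t)\ge Lt^p/p!$. Then at least $2^{-11}\Delta\varepsilon^{-4/3}$ steps are needed.*

**Proof.** (i) Let $A$ be the ascent. Either $\sigma\varepsilon>2^{-21}$, or Theorem 3.1(i) gives $\sigma^{-1/3}\varepsilon^{-4/3}=O(\varepsilon^{-(p+1)/p})$. In both cases $\sigma\ge c'\varepsilon^{-(p-3)/p}$, and $A=\Delta(\sigma-1)$.

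(ii) Let $z_k\neq0$ and $d=z_k/\|z_k\|$. By convexity, $m_k(td)$ is nonincreasing for $0\le t\le\|z_k\|$. By (3), $\frac{d}{dt}f(x_k+td)\le\frac d{dt}m_k(td)$. So the iterates form a descent polygon, and Theorem 3.1(i) applies with $A=0$. □

Taylor models made convex by adding powers of $\|z\|$ were used by Ahmadi, Chaudhry and Zhang [1] and by Zhu and Cartis [21] to obtain tractable subproblems. Statement (ii) applies to such models whenever the added term satisfies the stated inequality.

## 4. Algorithm and its complexity

Now we show that the lower bounds are attained. For $A=0$ and $p=1,2$, the required orders are those of steepest descent and of the method in [14]. The difficulty is the case $p=3$. A cubic Taylor polynomial with a quartic regularization may have two local minima on a line, and the step to the lower one may cross a maximum.

We use a quadratic regularization instead, so that the model remains cubic. Local minima of cubic polynomials were studied by Ahmadi and Zhang [2], and quadratically regularized cubic models were used by Silina and Zhang [17]. Here we minimize the model only over points which can be reached by one descent segment. For a polynomial $m$ and a radius $r>0$, the subproblem is
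$$\min_{z\in K}m(z),\qquad K=\{z\in B(0,r):\ \langle\nabla m(tz),z\rangle\le0\ \text{ for all }t\in[0,1]\}.\tag{S}$$
The set $K$ is compact and contains $0$, so (S) has a solution. A local solution will be enough.

**Lemma 4.1.**
*Let $m$ have degree at most three and let $z$ be a local solution of (S). Then at least one of the following holds:*

*(a) $z\ne0$ and one of the points $\pm rz/\|z\|$ belongs to $K$;*

*(b) $\nabla m(z)=0$ and $\nabla^2m(z)$ is positive semidefinite.*

**Proof.** Suppose that $z=0$ and (b) fails. Then $m$ strictly decreases along some short segment starting at $0$. This segment lies in $K$, which contradicts local minimality.

Now let $z\ne0$ and suppose that (a) fails. Then $\|z\|<r$. The polynomial $q(t)=\langle\nabla m(tz),z\rangle$ has degree at most two and is nonpositive on $[0,1]$. It is not identically zero, since (a) fails. It must be positive immediately to the right of $1$. Otherwise the points $tz$ with $t$ slightly larger than $1$ would lie in $K$ and have smaller values of $m$.

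So $q$ changes sign at $1$. Since its degree is at most two, this root is simple, and
$$q(t)=(t-1)(at+b),\qquad a+b>0,\quad b\ge0 .$$
If $b=0$, then $\frac d{dt}m(-tz)=-q(-t)=-at(t+1)\le0$ for all $t\ge0$, which gives (a). Hence $b>0$, and $q<0$ on $[0,1)$.

Choose $\delta\in(0,1)$ such that $q'>0$ on $[1-\delta,1+\delta]$. For $y$ near $z$, the polynomial $q_y(t)=\langle\nabla m(ty),y\rangle$ is negative on $[0,1-\delta]$, strictly increasing on $[1-\delta,1+\delta]$ and positive at $1+\delta$. Its unique zero $\tau(y)$ in $[0,1+\delta]$ tends to $1$ as $y\to z$. Thus $\tau(y)y$ is close to $z$ and belongs to $K$. Moreover, $\tau(y)$ minimizes $t\mapsto m(ty)$ on $[0,1+\delta]$. Therefore
$$m(y)\ge m(\tau(y)y)\ge m(z).$$
So $z$ is an unconstrained local minimizer of $m$, and (b) holds. □

**Algorithm NEA (nearest-extremum algorithm):**

Let $p\in\{1,2,3\}$ and let $L$ be a Lipschitz constant of $D^pf$. Let $x_0$ and $\varepsilon>0$ be given.

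*Step 0:* Set $r=(\varepsilon/(3L))^{1/p}$ and $k=0$.

*Step 1:* Find a local solution $z_k$ of (S) for the model
$$m(z)=T_{x_k}(z)+Lr^{p-1}\|z\|^2 .$$

*Step 2:* If $z_k\neq0$ and $rd\in K$ for one of $d=\pm z_k/\|z_k\|$, set $d_k=d$. Otherwise stop and return $\bar x=x_k+z_k$.

*Step 3:* Search for the nearest extremum from $x_k$ along $d_k$. Take any finite $t_k$ with $r\le t_k\le t^*(x_k,d_k)$, and set $x_{k+1}=x_k+t_kd_k$.

*Step 4:* Increase $k$ by one and go to Step 1.

In Step 3 the exact step $t_k=t^*(x_k,d_k)$ is admissible whenever it is finite. For $p=1$, the direction $d_k$ is that of steepest descent.

**Theorem 4.1.**
*Let $p\in\{1,2,3\}$, let $D^pf$ be $L$-Lipschitz on $\mathbb R^n$, and let $f(x_0)-\inf f\le\Delta$. Then*

*(i) Algorithm NEA is well defined, and $x_0,x_1,\dots,\bar x$ are the vertices of a descent polygon;*

*(ii) Step 3 is executed at most $6\cdot3^{1/p}\,\Delta L^{1/p}\varepsilon^{-(p+1)/p}$ times;*

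*(iii) $\|\nabla f(\bar x)\|\le\varepsilon$, and for $p\ge2$ also $\nabla^2f(\bar x)\succeq-(\varepsilon/r)I$.*

**Proof.** Let $d$ be a unit vector with $sd\in K$ for some $s\in(0,r]$. For $0\le t\le s$, inequality (3) and the definition of $K$ give
$$\langle\nabla f(x_k+td),d\rangle\le\langle\nabla m(td),d\rangle-2Lr^{p-1}t+Lt^p\le-Lr^{p-1}t.\tag{7}$$
Hence $t^*(x_k,d_k)\ge r$ in Step 3, and $f$ is nonincreasing on the final segment $[x_k,\bar x]$. Integrating (7) over $[0,r]$, we obtain
$$f(x_{k+1})\le f(x_k+rd_k)\le f(x_k)-\tfrac12Lr^{p+1}=f(x_k)-\tfrac16\varepsilon r .$$
So Step 3 is executed at most $6\Delta/(\varepsilon r)$ times. This proves (i) and (ii).

When the algorithm stops, statement (b) of Lemma 4.1 holds. Thus $\nabla T_{x_k}(z_k)=-2Lr^{p-1}z_k$ and $\nabla^2T_{x_k}(z_k)\succeq-2Lr^{p-1}I$. Since $\|z_k\|\le r$, inequality (3) gives $\|\nabla f(\bar x)\|\le3Lr^p=\varepsilon$. For $p\ge2$ it also gives $\nabla^2f(\bar x)\succeq-3Lr^{p-1}I=-(\varepsilon/r)I$. □

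Next we allow the searches to climb. The last part of the following proof extrapolates beyond one of the two ends of a segment. A similar use of third-order smoothness appears in Carmon et al. [4].

**Lemma 4.2.**
*There is an absolute constant $C_0\ge1$ with the following property. Let $p\in\{1,2,3\}$, let $D^pf$ be $L$-Lipschitz, and let $r>0$ satisfy $Lr^p\ge\varepsilon$. Then for every $x$ there is a point $y$ such that the segment from $x$ to $y$ has ascent at most $C_0Lr^{p+1}$, and*
$$\|\nabla f(y)\|\le\varepsilon\qquad\text{or}\qquad f(y)\le f(x)-\varepsilon r.\tag{8}$$

**Proof.** We may assume that $\|\nabla f(x)\|>\varepsilon$. Put $E=Lr^{p+1}\ge\varepsilon r$ and $g(v)=f(v)+\varepsilon\|v-x\|$. Let $S$ be the connected component containing $x$ of the compact set $\{v\in B(x,r):g(v)\le f(x)\}$. Let $w$ minimize $g$ on $S$. A short move along $-\nabla f(x)$ shows that $g(w)<f(x)$.

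If $\|w-x\|=r$, then $f(w)\le f(x)-\varepsilon r$. Otherwise $S$ contains a neighborhood of $w$, so $\nabla g(w)=0$ and $\|\nabla f(w)\|=\varepsilon$. In both cases $w$ satisfies (8).

For $v\in S$ define
$$\varphi_v(t)=f(x+t(v-x))-f(x),\qquad Q_v(t)=T_x(t(v-x))-f(x),\qquad H(v)=\max_{[0,1]}|\varphi_v| .$$
By (3), both $|\varphi_v-Q_v|$ and $|\varphi_v'-Q_v'|$ are at most $2E$ on $[-1,2]$. If $H(v)\le7E$, then $|Q_v|\le9E$ on $[0,1]$. All norms on polynomials of degree at most three are equivalent, so there is an absolute constant $C_0\ge1$ such that
$$H(v)\le7E\quad\Longrightarrow\quad\int_{-1}^2|\varphi_v'|\,dt\le C_0E.\tag{9}$$

If $H(w)\le7E$, we take $y=w$. Otherwise there is $v\in S$ with $H(v)=7E$, because $H$ is continuous, $H(x)=0$ and $S$ is connected. By (9), it suffices to find $t\in[-1,2]$ with $\varphi_v(t)\le-E$ and to take $y=x+t(v-x)$.

Suppose there is no such $t$ in $[0,1]$. Then $-E<\varphi_v(1)\le0$, and $\varphi_v(t_0)=7E$ for some $t_0\in[0,1]$. Hence $|Q_v(1)|\le3E$ and $Q_v(t_0)\ge5E$. Since $Q_v(0)=0$, we can write
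$$Q_v(t)=tQ_v(1)+t(1-t)\big(a(1-t)+bt\big).$$
Evaluation at $t_0$ gives $\max\{a,b\}\ge8E$. If $b\ge a$, then
$$Q_v(2)=2Q_v(1)-2(2b-a)\le-10E .$$
If $a>b$, then
$$Q_v(-1)=-Q_v(1)-2(2a-b)\le-13E .$$
So $t=2$ or $t=-1$ has the required property. □

Now we establish the main theorem. Recall that $\Lambda_p$ is defined by (1).

**Theorem 4.2.**
*Let $n\ge2$.*

*(i) There are absolute constants $c,C>0$ such that, for $p\in\{1,2,3\}$ and all $\Delta,L,\varepsilon,A$,*
$$c\Lambda_p-4\le N_p(\Delta,L,\varepsilon,A)\le C(1+\Lambda_p).$$

*(ii) For $p\ge4$ and all $\Delta,L,\varepsilon,A$, we have $N_p(\Delta,L,\varepsilon,A)=\infty$.*

*(iii) Fix $p\ge3$, $L_1,\dots,L_p>0$, $\Delta$ and $A$. Consider all $f$ and $x_0$ such that $f(x_0)-\inf f\le\Delta$ and $D^jf$ is $L_j$-Lipschitz for $j=1,\dots,p$. The supremum of $N(f,x_0,\varepsilon,A)$ over this class is $\Theta(\varepsilon^{-4/3})$ as $\varepsilon\to0$.*

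**Proof.** (i) We begin with the upper bound. Theorem 4.1 gives
$$N_p\le1+18\,\frac\Delta\varepsilon\left(\frac L\varepsilon\right)^{1/p}=1+18\,\sigma^{1/p}\Lambda_p .$$
This is sufficient if $A\le2C_0\Delta$. It is also sufficient if $L(\Delta/\varepsilon)^p<\varepsilon$, because then $N_p\le19$. In the remaining case put
$$r=\min\left\{\left(\frac{A\varepsilon}{2C_0L\Delta}\right)^{1/p},\ \frac\Delta\varepsilon\right\},$$
so that $Lr^p\ge\varepsilon$. Starting from $x_0$, we apply Lemma 4.2 until an $\varepsilon$-stationary point is reached. The number of segments is at most $1+\Delta/(\varepsilon r)\le2\Delta/(\varepsilon r)$. Their total ascent is therefore at most $2C_0Lr^p\Delta/\varepsilon\le A$. Finally, $A\ge\sigma\Delta/2$ implies $\Delta/(\varepsilon r)\le\max\{1,4C_0\Lambda_p\}$.

For the lower bound we rescale Theorem 3.1(i). Put
$$\varepsilon'=\frac{2^{-21}}{\sigma},\qquad\alpha=\left(\frac{C_{p+1}\varepsilon}{L\varepsilon'}\right)^{1/p},\qquad\beta=\frac{\alpha\varepsilon}{\varepsilon'},\qquad\Delta'=\frac\Delta\beta,\qquad A'=\frac A\beta .$$
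Then $1+A'/\Delta'=\sigma$ and $\Delta'/\varepsilon'=(2^{21}C_{p+1})^{-1/p}\Lambda_p$. It is enough to show that $N_p\ge\Delta'/(16\varepsilon')-4$, and this is trivial if $\Delta'<64\varepsilon'$.

Otherwise let $F$ be the function of Theorem 3.1(i) for $\Delta'$ and $\varepsilon'$, and set $f(x)=\beta F(x/\alpha)$. Then $f(0)-\inf f=\Delta$ and $\|D^{p+1}f\|\le\beta C_{p+1}\alpha^{-p-1}=L$. Moreover,
$$N(f,0,\varepsilon,A)=N(F,0,\varepsilon',A')\ge2^{-11}\frac{\Delta'}{\varepsilon'}(\sigma\varepsilon')^{-1/3}=\frac{\Delta'}{16\varepsilon'} .$$

(ii) Take $f(x)=\Delta f_P(2\varepsilon x/\Delta)$, where $f_P$ is the function of Example 3.1. Its gap at $0$ is $\Delta$, and $D^pf$ is constant for $p\ge4$. By (5),
$$N(f,0,\varepsilon,A)=N(f_P,0,\tfrac12,A/\Delta)\to\infty\quad\text{as }P\to\infty .$$

(iii) The upper bound is Theorem 4.1 for the third derivative. For the lower bound put $\beta=\min_{1\le j\le p}L_j/C_{j+1}$. Let $F$ be the function of Theorem 3.1(i) for $\Delta/\beta$ and $\varepsilon/\beta$. If $\varepsilon\le\min\{\Delta/64,\,2^{-21}\beta/\sigma\}$, then $f=\beta F$ belongs to the class and
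$$N(f,0,\varepsilon,A)\ge2^{-11}\Delta\,(\beta/\sigma)^{1/3}\varepsilon^{-4/3}.$$
□

Fewer searches are needed when the function satisfies a Łojasiewicz gradient inequality.

**Corollary 4.1.**
*Let $f\in C^4(\mathbb R^n)$ have a nonempty compact sublevel set $\Omega$. Suppose that $\|\nabla f\|\ge\gamma(f-\min f)^\theta$ on $\Omega$, where $\gamma>0$ and $0<\theta<1$. Then there is a constant $C$ such that, for all $x_0\in\Omega$ and $0<\varepsilon\le\frac12$,*
$$N(f,x_0,\varepsilon,0)\le\begin{cases}C\log(1/\varepsilon)&\text{if }\theta\le3/4,\\ C\varepsilon^{1/\theta-4/3}&\text{if }\theta>3/4.\end{cases}$$

**Proof.** Let $L\ge1$ bound $\|D^4f\|$ on $\Omega+B(0,1)$. We run Algorithm NEA with $p=3$ and the tolerances $2^{-j}$, $j=0,1,\dots,\lceil\log_2(1/\varepsilon)\rceil$. Each run starts from the output of the previous one. The proof of Theorem 4.1 applies, since it uses (3) only for $x\in\Omega$ and $\|z\|\le r\le1$.

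The first run has a bounded number of segments. For $j\ge1$, run $j$ starts with a gap of at most $(2^{1-j}/\gamma)^{1/\theta}$. Hence it has at most $1+C'2^{j(4/3-1/\theta)}$ segments. We sum over $j$. □

The value $\theta=3/4$ corresponds to fourth-order growth. Under such growth and additional assumptions, Davis, Drusvyatskiy and Jiang [10] obtained local nearly linear convergence of a gradient method with occasional long steps.

## 5. Examples and conclusions

In this section we apply the results to three test functions, two smooth and one nonsmooth.

**Example 5.1.**
The third derivative of the Rosenbrock function $f_P$ is $24P$-Lipschitz. Theorem 4.1 and (5) give
$$\tfrac1{32}P^{1/3}\le N(f_P,0,\tfrac12,0)\le1+63P^{1/3}.$$
The lower bound applies equally to Newton, quasi-Newton and conjugate gradient directions, provided that no step passes the nearest extremum.

**Example 5.2.**
Let $q\ge6$ be even, and consider the polynomial
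$$f(\xi,\eta)=(\eta-\xi^2)^2+\xi^q$$
with $\Omega=\{f\le1\}$. Put $u=\eta-\xi^2$ and $\theta=1-1/q$. We have $\partial_\eta f=2u$ and $\partial_\xi f+2\xi\,\partial_\eta f=q\xi^{q-1}$. On $\Omega$ this gives
$$f^\theta\le|u|+|\xi|^{q-1}\le\left(\frac12+\frac{\sqrt5}{q}\right)\|\nabla f\|\le\|\nabla f\|,$$
so Corollary 4.1 applies.

For small $\varepsilon$ let $\delta=\varepsilon^{1/(q-1)}$ and $x_0=(2\delta,4\delta^2)\in\Omega$. Every $\varepsilon$-stationary point in $\Omega$ has $|\xi|\le\delta$. For a descent polygon, (2) and (4) with $J=[\delta,2\delta]$ give $2(2\delta)^q\ge2^{-10}\delta^4N^{-3}$. Since $(q-4)/(3q-3)=4/3-1/\theta$, we conclude that
$$\sup_{x_0\in\Omega}N(f,x_0,\varepsilon,0)=\Theta\big(\varepsilon^{1/\theta-4/3}\big).$$
Thus the exponent in Corollary 4.1 is sharp for $\theta=5/6,7/8,\dots$, in the worst case over starting points.

**Example 5.3.**
The nonsmooth penalty scheme recalled in [18], applied to the objective $(1-\xi)^2$ and the constraints $\pm(\eta-\xi^2)\le0$, gives the semismooth function
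$$f(\xi,\eta)=(1-\xi)^2+P|\eta-\xi^2| .$$
To reduce $f$ from $f(0)=1$ to a value below $\frac14$, a polygon must cross $J=[0,\frac12]$. If its ascent is at most $A$, then (2) and (4) give
$$N\ge\frac{P}{256(1+A)} .$$
This is a form of the Maratos effect [13] which does not depend on the choice of directions. The lower bound grows linearly with the penalty coefficient, whereas the smooth penalty of Example 5.1 costs only its cube root.

We have found the worst-case efficiency of methods built from nearest-extremum searches. If only a Lipschitz constant of the gradient is prescribed, no directions improve on steepest descent by more than a constant factor. Assuming a semismooth gradient does not change this, since the hard functions are analytic. Bounds on the Lipschitz constants of the second and third derivatives lower the exponent to $3/2$ and $4/3$. Bounds on further derivatives do not lower it again, unless the total ascent is allowed to grow as $\varepsilon\to0$.

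Two questions remain open here: the arithmetic complexity of finding a local solution of (S), and the exponent which replaces $4/3$ for searches along polynomial curves of a fixed degree.
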